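# Capacity Relations for Three Classes of State-Dependent Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how three capacity regions of one finite-alphabet memoryless broadcast channel, with noncausal state at the encoder, constrain one another. The first region is for independent messages, the second is for receivers that know each other's messages, and the third is for messages kept weakly secret from each unintended receiver. For two receivers, we show that the regions satisfy three geometric conditions and that this list is complete. Every triple of polygonal regions satisfying the conditions is exactly the triple of capacity regions of some channel, and every other triple satisfying them is a limit of such triples. The main condition implies that the sum capacity lost to confidentiality is at most the sum capacity gained from message side-information. This inequality holds for any number of non-colluding receivers, and we find all possible triples of sum capacities. With five or more receivers, however, the relations among the sum capacities of subsets of receivers encode the almost entropic cone and cannot be described by finitely many linear conditions.

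## 1 Introduction

The broadcast channel (BC) was introduced by Cover [1]. The standard inner bound for two receivers is due to Marton [2]. It was recently shown not to be tight [3], and a characterization with further auxiliary variables has since been proposed [4]. When the channel has a state known in advance to the encoder, the single-user capacity was found by Gel'fand and Pinsker [5], and Marton's bound was extended by Steinberg and Shamai [6].

Two variants of the model change what a receiver may know about the other message. In the first, it knows that message beforehand. The capacity region is then known in the absence of state [7], [8], and bounds with state appear in [9]. In the second, it must learn almost nothing about that message. This line of work began with Csiszár and Körner [10]. Bounds for two confidential messages were given in [11], [12], and the Gaussian vector case was solved in [13].

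Nagananda, Murthy and Kishore [14] placed the three problems side by side on a state-dependent BC. They called them Class I (independent messages), Class II (message side-information) and Class III (confidential messages), and bounded each region separately. Their setting suggests a question which, to our knowledge, has not been asked: *which triples of regions can be the Class I, Class II and Class III capacity regions of the same channel?* The regions are clearly nested. It is less clear whether the benefit of side-information has any bearing on the cost of confidentiality.

### 1.1 Main contributions

Write $\Sigma_1,\Sigma_2,\Sigma_3$ for the sum capacities of the three classes. All alphabets are finite, secrecy is weak, and receivers do not collude.

1. **Two receivers.** We answer the question exactly for polygons, and up to closure in general. Apart from two evident conditions, there is a single law. Every Class I rate pair lies on the anti-diagonal of a square whose lower corner is achievable in Class III and whose upper corner is achievable in Class II.

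2. **Sum capacities.** For any number of receivers we prove
$$\Sigma_1-\Sigma_3\le \Sigma_2-\Sigma_1,$$
and we determine all possible triples $(\Sigma_1,\Sigma_2,\Sigma_3)$. We also show that if side-information does not enlarge the capacity region, then confidentiality does not shrink it.

3. **Subsets of receivers.** For $K$ receivers, the sum capacities of subsets of receivers encode the cone of almost entropic functions of $K-1$ variables. For $K\ge5$, no finite list of linear conditions describes them.

Section 2 gives the model. Section 3 states and discusses the results. Section 4 proves the relations, which are achievability statements. Section 5 proves their converses by constructing channels. Section 6 concludes, and Appendix A contains the equivocation analysis.

## 2 System model and notation

There are $K\ge2$ receivers, indexed by $[K]=\{1,\dots,K\}$. A *channel* consists of finite alphabets, a state distribution $p(w)$ and a memoryless transition law $p(y_1,\dots,y_K|x,w)$. The states are i.i.d. The channel is *stateless* if $W$ is constant.

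Boldface letters denote sequences of length $N$, and logarithms are to base 2. For $S\subseteq[K]$ we write $M_S=(M_s)_{s\in S}$, and $r(S)=\sum_{s\in S}r_s$ for a vector $r$. We abbreviate $[K]\setminus\{t\}$ to $-t$.

The messages $M_1,\dots,M_K$ are uniform and independent of each other and of $\mathbf W$. The encoder draws $\mathbf X$ from a conditional law given the messages and all of $\mathbf W$.

- In **Class I**, receiver $t$ decodes $M_t$ from $\mathbf Y_t$.
- In **Class II**, receiver $t$ decodes $M_t$ from $(\mathbf Y_t,M_{-t})$.
- In **Class III**, decoding is as in Class I, and we require $I(M_{-t};\mathbf Y_t)=o(N)$ for every $t$.

In each class the average error probability must vanish. The capacity regions are $\mathcal C_1,\mathcal C_2,\mathcal C_3$. Randomized encoding does not enlarge the first two, so for $K=2$ these are the regions of [14]. Put
$$c_i(S)=\max_{r\in\mathcal C_i}r(S),\qquad \Sigma_i=c_i([K]),\qquad G_t=c_1(\{t\}).$$
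Thus $G_t$ is the Gel'fand–Pinsker capacity of receiver $t$.

A *region* is a nonempty compact convex subset of $\mathbb R_+^K$ that contains every nonnegative vector dominated by one of its points. Each $\mathcal C_i$ is a region. The region *generated* by a set of points is the smallest region containing them. A point of a region is *maximal* if no other point of the region dominates it.

A *polymatroid* on $[n]$ is a nondecreasing submodular set function that vanishes on $\emptyset$. Let $\overline\Gamma_n^*$ be the closure of the set of functions $S\mapsto H(\xi_S)$, where $\xi_1,\dots,\xi_n$ are finite random variables. It is a convex cone of polymatroids [15], and its elements are called *almost entropic*.

## 3 Main results

### 3.1 Two receivers

A *square* is a pair $(r,l)$ of vectors in $\mathbb R_+^2$ with $l_1\le r_1$ and $l_2\le r_2$. Its three points are
$$P_1=(r_1,r_2),\qquad P_2=(r_1+l_2,\;r_2+l_1),\qquad P_3=(r_1-l_1,\;r_2-l_2).$$
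The points $P_3$ and $P_2$ are the lower and upper corners of an axis-parallel square of side $l_1+l_2$, and $P_1$ lies on the other diagonal.

A triple $(\mathcal A_1,\mathcal A_2,\mathcal A_3)$ of plane regions is *consistent* if the following hold.

- **(A)** $\mathcal A_3\subseteq\mathcal A_1\subseteq\mathcal A_2$.
- **(B)** If $(g_1,g_2)\in\mathcal A_2$, then $(g_1,0)$ and $(0,g_2)$ lie in $\mathcal A_1$.
- **(C)** For every $r\in\mathcal A_1$ there is a square $(r,l)$ with $P_2\in\mathcal A_2$ and $P_3\in\mathcal A_3$.

**Theorem 3.1.** *For every two-receiver channel, $(\mathcal C_1,\mathcal C_2,\mathcal C_3)$ is consistent.*

The proof is in Section 4.2.

**Theorem 3.2.** *Every consistent triple of polygons equals $(\mathcal C_1,\mathcal C_2,\mathcal C_3)$ for some stateless two-receiver channel. An arbitrary triple of plane regions is a Hausdorff limit of triples of capacity regions if and only if it is consistent.*

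The proof is in Section 5.2. Eliminating Class II gives the relation between the other two classes.

**Corollary 3.3.** *For every two-receiver channel,*
$$(\Sigma_1-G_2,\;\Sigma_1-G_1)\in\mathcal C_3. \tag{1}$$
*Conversely, let $\mathcal A_3\subseteq\mathcal A_1$ be polygonal regions such that $\mathcal A_3$ contains the point in (1), computed from $\mathcal A_1$. Then $\mathcal A_1=\mathcal C_1$ and $\mathcal A_3=\mathcal C_3$ for some channel.*

### 3.2 Sum capacities

**Theorem 3.4.** *For every $K$-receiver channel,*
$$0\le\Sigma_3\le\Sigma_1,\qquad 2\Sigma_1-\Sigma_3\le\Sigma_2\le K\Sigma_1. \tag{2}$$
*Moreover, every point of $\mathcal C_1$ that is maximal in $\mathcal C_2$ lies in $\mathcal C_3$. In particular, $\mathcal C_2=\mathcal C_1$ implies $\mathcal C_3=\mathcal C_1$.*

**Theorem 3.5.** *Every triple of numbers satisfying (2) is the triple of sum capacities of a stateless $K$-receiver channel.*

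These theorems are proved in Sections 4.3 and 5.3.

### 3.3 Subsets of receivers

The *profile* of a channel is the vector $c=(c_i(S))_{i,S}$. Let $\mathcal P_K$ be the closure of the set of positive multiples of profiles of $K$-receiver channels. With $n=K-1$ and $S\subseteq[n]$, define the linear functions
$$\underline h_c(S)=c_1([n])-c_1([K]\setminus S),\qquad \overline h_c(S)=c_3(S)+c_2([n])-c_1([n]).$$

**Theorem 3.6.** *For every $c\in\mathcal P_K$ there is $h\in\overline\Gamma_n^*$ with $\underline h_c(S)\le h(S)\le\overline h_c(S)$ for all $S\subseteq[n]$.*

The proof is in Section 4.4. Every linear information inequality therefore gives a linear relation among capacities: replace $h$ by $\overline h_c$ on its larger side and by $\underline h_c$ on its smaller side. The next theorem shows that the non-Shannon inequalities cannot be dispensed with.

**Theorem 3.7.** *Let $g$ be a polymatroid on $[n]$ with $g(\{s\})\le1$ for all $s$. Then $g\in\overline\Gamma_n^*$ if and only if some $c\in\mathcal P_K$ satisfies*
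$$\underline h_c(S)=\overline h_c(S)=g(S)+n|S|\qquad\text{for all }S\subseteq[n]. \tag{3}$$
*Consequently, $\mathcal P_K$ is not a finite union of polyhedra when $K\ge5$. Also, no algorithm decides, given $K$ and a finite system of rational linear equations, whether the system has a solution in $\mathcal P_K$.*

The proof is in Section 5.4. Only the last sentence relies on Yashfe's preprint [16]. By contrast, $\mathcal P_2$ is a finite union of polyhedra (Section 5.2).

### 3.4 Discussion

In condition (C), $l_1$ is the rate at which a Class I code leaks $M_1$ to receiver 2. In Class III, this leakage is removed from the rate of user 1. In Class II, the same leakage is added to the rate of user 2. The rate penalty of one class is thus a rate gain of another, and no formula for any of the regions is needed. There is no converse implication. By Theorem 3.5, the triple $(\Sigma_1,\Sigma_2,\Sigma_3)=(1,K,1)$ occurs.

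By (1), both users can simultaneously receive, in confidence, their marginal contributions to the sum capacity. Since $G_1$ and $G_2$ have single-letter formulas, any lower bound on $\Sigma_1$ gives a Class III inner bound, whatever coding scheme it comes from.

The relations also say something about the effect of the state. Consider $Y_t=H_tX+W_t$, $t=1,2$, over $\mathbb F_2$. Let $\kappa_1,\kappa_2,\kappa$ be the ranks of $H_1$, $H_2$ and the stacked matrix. The encoder can cancel the interference on $\kappa$ independent rows, so $\Sigma_1=\kappa$ for every law of $(W_1,W_2)$. Without interference, $\Sigma_2=\kappa_1+\kappa_2$. In that case (2) and the bound $R_1\le\max H(Y_1|Y_2)=\kappa-\kappa_2$, with its mirror image, give $\Sigma_3=2\kappa-\kappa_1-\kappa_2$.

With interference, $\Sigma_2$ may fall, because two different interferences cannot both be cancelled on a shared dimension (compare [17]). By (2), $\Sigma_3$ must then *rise* by at least the same amount.

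### 3.5 Relation to past work

The closest result is that of Liu, Liu, Poor and Shamai [13]. They showed that the Class III region of the stateless Gaussian vector BC under a covariance constraint is a rectangle. Its corner can be rewritten as the point in (1). For stateless discrete channels, each coordinate of (1) is achievable separately, by the Körner–Marton outer bound [2] and the wiretap theorem [10]. Corollary 3.3 gives both coordinates at once for every discrete channel, with or without state, and shows that nothing more follows from the Class I region.

Implications between achievable rates that hold on every BC were studied by Grokop and Tse [18] and Tian [19], for common and private messages. Our question is in the same spirit, but compares three different coding problems. Chan and Grant [20] encoded the almost entropic cone in network coding problems. In Theorem 3.7 it arises with one transmitter and one hop.

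The coding tools are known. Lemma 4.1(b) is the scheme of [7], [8]. Appendix A is privacy amplification [21] in its distributed form [22], and for two receivers the inner bound of [11] could be used instead. The proof of Lemma 5.1(a) adapts the channel enhancement used by Dana and Hassibi [23] for parallel erasure channels.

We do not use the bounds of [14]. Its Class III inner bound needs amendment, since it allows a positive rate when there is no state and $V_1=V_2=X=Y_1=Y_2$.

## 4 Proofs of achievability theorems

### 4.1 Three uses of a Class I code

**Lemma 4.1.** *Let $V_1,\dots,V_K$ be independent finite random variables, independent of $\mathbf W$. Let $\mathbf X$ be drawn from any conditional law given $(V_{[K]},\mathbf W)$.*

*(a) If $S_1,\dots,S_K\subseteq[K]$ are disjoint, possibly empty, then $\big(\frac1N I(V_{S_t};\mathbf Y_t)\big)_t\in\mathcal C_1$.*

*(b) $\big(\frac1N I(V_{[K]};\mathbf Y_t)\big)_t\in\mathcal C_2$.*

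*Proof.* Applying the conditional law on consecutive blocks of length $N$ gives a stateless memoryless BC with input $V_{[K]}$.

For (a), give user $t$ an independent i.i.d. codebook for $V_{S_t}$, and draw the unused variables at random. Averaged over the other codebooks, receiver $t$ sees the memoryless channel from $V_{S_t}$ to $\mathbf Y_t$. The point-to-point random coding bound applies.

For (b), draw one i.i.d. codeword for each tuple of messages. Receiver $t$ searches only among the codewords that agree with $M_{-t}$, so the same bound applies. ∎

**Proposition 4.2.** *For every $r\in\mathcal C_1$ there are $h_1,\dots,h_K\in\overline\Gamma_K^*$, with $h_t(\{t\})=0$ and $h_t(\{s\})\le r_s$, that have the following properties. Put $d_t=r(-t)-h_t(-t)\ge0$.*

*(a) Let $t\in S\subseteq[K]$. The vector equal to $r(S)-h_t(S)$ at $t$, to $0$ on $S\setminus\{t\}$, and to $r$ outside $S$ lies in $\mathcal C_1$.*

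*(b) $r+d\in\mathcal C_2$.*

*(c) If $\sigma\in\mathbb R_+^K$ satisfies $\sigma(S)\le h_t(S)$ whenever $t\notin S$, then $\sigma\in\mathcal C_3$.*

*Proof.* Take Class I codes with rates tending to $r$ and vanishing error. We may assume that $M_s$ is uniform on $\mathbb F_2^{b_s}$. Indeed, restricting the message sets to random subsets whose sizes are powers of two preserves the error probability on average. Pass to a subsequence along which all the limits
$$h_t(S)=\lim \tfrac1N H(M_S|\mathbf Y_t) \tag{4}$$
exist.

A conditional entropy function is an average of entropy functions, so $h_t\in\overline\Gamma_K^*$. Clearly $h_t(\{s\})\le r_s$. Fano's inequality gives $h_t(\{t\})=0$, and hence $h_t(S\cup\{t\})=h_t(S)$ for every $S$.

Since $\frac1NI(M_S;\mathbf Y_t)\to r(S)-h_t(S)$, parts (a) and (b) follow from Lemma 4.1 with $V_s=M_s$. Part (c) is proved in Appendix A. ∎

### 4.2 Proof of Theorem 3.1

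Condition (A) holds by definition.

For (B), take a Class II code and fix $M_2$ at the value that minimizes the error probability of receiver 1. The result is a Class I code for user 1 alone. The same argument applies to user 2.

For (C), apply Proposition 4.2 and put
$$l_1=d_2=r_1-h_2(\{1\}),\qquad l_2=d_1=r_2-h_1(\{2\}).$$
Part (b) gives $P_2\in\mathcal C_2$, and part (c) gives $P_3=(h_2(\{1\}),h_1(\{2\}))\in\mathcal C_3$. ∎

To obtain (1), choose $r\in\mathcal C_1$ with $r_1+r_2=\Sigma_1$. By (B) and (C), $r_2+l_1\le G_2$. Hence $r_1-l_1\ge\Sigma_1-G_2\ge0$, and the other coordinate is symmetric.

### 4.3 Proof of Theorem 3.4

Fix $r\in\mathcal C_1$ and apply Proposition 4.2. For each $t$, list the elements of $-t$ in any order. Let $\beta^t_s$ be the increase in $h_t$ when $s$ is added to its predecessors.

By submodularity, $0\le\beta_s^t\le r_s$ and $\beta^t(S)\le h_t(S)$ for $S\subseteq -t$. Equality holds in the last inequality when $S$ is an initial segment of the order. In particular,
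$$\sum_{s\ne t}(r_s-\beta_s^t)=d_t. \tag{5}$$
Put $\sigma_s=\min_{t\ne s}\beta_s^t$. Then $\sigma\in\mathcal C_3$ by Proposition 4.2(c), and
$$0\le r_s-\sigma_s\le\sum_{t\ne s}(r_s-\beta_s^t). \tag{6}$$
Summing over $s$, and using (5) and Proposition 4.2(b), we get
$$r([K])-\sigma([K])\le d([K])\le\Sigma_2-r([K]).$$
Choosing $r([K])=\Sigma_1$ gives $2\Sigma_1-\Sigma_3\le\Sigma_2$. If $r$ is maximal in $\mathcal C_2$, then $d=0$, so $r=\sigma\in\mathcal C_3$.

Finally, the argument for (B) gives $c_2(\{t\})=G_t\le\Sigma_1$ for every $t$. Hence $\Sigma_2\le K\Sigma_1$. The remaining inequalities are immediate. ∎

### 4.4 Proof of Theorem 3.6

Since $\overline\Gamma_n^*$ is a closed cone, scaling and compactness reduce the claim to the case where $c$ is the profile of a channel. Choose $r\in\mathcal C_1$ with $r_K=0$ and $r([n])=c_1([n])$. Let $h$ be the restriction of $h_K$ to $[n]$, and fix $S\subseteq[n]$.

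Proposition 4.2(a), with $t=K$ and the set $S\cup\{K\}$, gives
$$r([n])-h(S)\le c_1([K]\setminus S).$$
This is the lower bound.

For the upper bound, use the construction of Section 4.3, listing $S$ first when $t=K$. Then $\beta^K(S)=h(S)$. Summing (6) over $s\in S$ and using (5) gives
$$r(S)-\sigma(S)\le r(S)-h(S)+d([n]).$$
Here $\sigma(S)\le c_3(S)$, and $d([n])\le c_2([n])-c_1([n])$ by Proposition 4.2(b). Thus $h(S)\le\overline h_c(S)$. ∎

## 5 Proofs of converse theorems

### 5.1 Switched erasure channels

We need a channel that lets the encoder choose among several component channels. An ordinary sum of channels would not give exact regions, because the choice itself would carry information. We prevent this by filling the unused components with noise.

A *switched erasure channel* has finitely many *modes* $j$. Each mode has finitely many *links* $\alpha$, and we write $\alpha\in j$ or $j=j(\alpha)$. Each link has a gain vector $L_\alpha\in[0,1]^K$.

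An input consists of a mode and one bit for each link of that mode. For links of the selected mode, $B_\alpha$ is the given bit. For all other links, $B_\alpha$ is a fresh fair coin. Receiver $t$ observes each $B_\alpha$ with probability $L_{\alpha t}$, and an erasure otherwise, all independently. It is not told the mode.

We also allow gains larger than 1, by splitting a link into $b$ links of gain $L_\alpha/b$. This does not change the expressions below.

**Lemma 5.1.** *A switched erasure channel has the following properties.*

*(a) For every $\mu\in\mathbb R_+^K$,*
$$\max_{R\in\mathcal C_1}\mu\cdot R=\max_j\sum_{\alpha\in j}\max_t\mu_tL_{\alpha t}.$$

*(b) $\mathcal C_2$ is generated by the vectors $\sum_{\alpha\in j}L_\alpha$.*

*(c) For every $R\in\mathcal C_3$ there is a distribution $\lambda$ on the modes such that*
$$R_t\le\sum_j\lambda_j\sum_{\alpha\in j}(L_{\alpha t}-L_{\alpha u})^+\qquad\text{for all }u\ne t.$$

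*Proof.* For achievability in (a) and (b), always select mode $j$ and send uniform bits. Assign each link to a receiver that maximizes $\mu_tL_{\alpha t}$, and apply Lemma 4.1 with $N=1$.

For the upper bounds, fix a code of length $N$. Let $\lambda_j$ be the expected fraction of times at which it selects mode $j$. Index the bits $B_a$ by positions $a=(\alpha,i)$, $i\le N$. For a collection $U$ of messages and a set $\Omega$ of positions, put
$$f_U(\Omega)=I(\mathbf X;B_\Omega|U)=H(B_\Omega|U)-\sum_{a\in\Omega}H(B_a|\mathbf X).$$
The second equality holds because the bits are independent given $\mathbf X$. The first expression shows that $f_U$ is nondecreasing, and the second that it is submodular. The second also shows that $f_U(\{(\alpha,i)\})$ is at most the probability that mode $j(\alpha)$ is selected at time $i$.

For a vector $p=(p_\alpha)$ of probabilities, let $\mathbf Y(p)$ reveal each position $(\alpha,i)$ independently with probability $p_\alpha$. Put
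$$F_U(p)=I(\mathbf X;\mathbf Y(p)|U)=\mathbb E f_U(\Omega),$$
where $\Omega$ is the random set of revealed positions. We use three facts.

First, if $p\le p'$, we can couple the revealed sets so that $\Omega\subseteq\Omega'$. Submodularity then gives
$$0\le F_U(p')-F_U(p)\le N\sum_\alpha\lambda_{j(\alpha)}(p'_\alpha-p_\alpha). \tag{7}$$

Second,
$$F_U(\theta p)\ge\theta F_U(p)\qquad(0\le\theta\le1). \tag{8}$$
To see this, write $f_U(\Omega)$ as a sum of increments in a fixed order, and keep each element of $\Omega$ with probability $\theta$. The increment of a kept element cannot decrease when some of its predecessors are removed.

Third, the messages affect $\mathbf Y(p)$ only through $\mathbf X$, so
$$I(M_t;\mathbf Y(p)|U)=F_U(p)-F_{(U,M_t)}(p). \tag{9}$$
The left side is nondecreasing in $p$ by data processing.

*Part (a).* By continuity and relabelling, assume $\mu_1\ge\dots\ge\mu_K>0$. Put
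$$v_\alpha=\max_t\mu_tL_{\alpha t},\qquad p^t_\alpha=\min\{1,v_\alpha/\mu_t\}\ge L_{\alpha t},$$
and write $F_t=F_{(M_1,\dots,M_t)}$. Fano's inequality and (9) give
$$NR_t\le F_{t-1}(p^t)-F_t(p^t)+o(N).$$
Since $p^t\ge(\mu_{t+1}/\mu_t)p^{t+1}$, (7) and (8) give $\mu_tF_t(p^t)\ge\mu_{t+1}F_t(p^{t+1})$. The weighted sum therefore telescopes:
$$N\mu\cdot R\le\mu_1F_0(p^1)+o(N)\le N\sum_j\lambda_j\sum_{\alpha\in j}v_\alpha+o(N).$$

*Part (b).* Fano's inequality, (9) with $U=M_{-t}$, and (7) with $p=0$ give
$$R_t\le\sum_j\lambda_j\sum_{\alpha\in j}L_{\alpha t}+o(1).$$

*Part (c).* Reliability and confidentiality give $NR_t\le I(M_t;\mathbf Y_t)-I(M_t;\mathbf Y_u)+o(N)$. Put $p_\alpha=L_{\alpha u}$ and $p'_\alpha=\max\{L_{\alpha t},L_{\alpha u}\}$. By (9), the difference of mutual informations is at most
$$[F_\emptyset(p')-F_\emptyset(p)]-[F_{M_t}(p')-F_{M_t}(p)].$$
Apply the upper bound in (7) to the first bracket and the lower bound to the second.

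In (b) and (c), we finish by passing to a subsequence of codes along which $\lambda$ converges. ∎

### 5.2 Proof of Theorem 3.2

Given finitely many squares, form a switched erasure channel with one mode for each. The mode of $(r,l)$ has two links, with gains $(r_1,l_1)$ and $(l_2,r_2)$. We first compute the three regions of this channel.

*Class I.* In Lemma 5.1(a), the mode contributes
$$\max\{\mu_1r_1,\mu_2l_1\}+\max\{\mu_1l_2,\mu_2r_2\}.$$
The inequalities $\mu_2l_1>\mu_1r_1$ and $\mu_1l_2>\mu_2r_2$ cannot both hold, because $l_1l_2\le r_1r_2$. Hence $\mathcal C_1$ is generated by the points $P_1$ and the projections of the points $P_2$ onto the two axes.

*Class II.* By Lemma 5.1(b), $\mathcal C_2$ is generated by the points $P_2$.

*Class III.* By Lemma 5.1(c), $\mathcal C_3$ is contained in the region generated by the points $P_3$. The channel consisting of the single mode $(r,l)$ has $\Sigma_1=r_1+r_2$, $G_1=r_1+l_2$ and $G_2=r_2+l_1$. By (1), it achieves $P_3$ in Class III. Its codes also work on the full channel, where the other links produce only independent noise. Hence $\mathcal C_3$ is generated by the points $P_3$.

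Now let $(\mathcal A_1,\mathcal A_2,\mathcal A_3)$ be consistent. Say that a square *fits* if $P_i\in\mathcal A_i$ for $i=1,2,3$. If all the chosen squares fit, then $\mathcal C_i\subseteq\mathcal A_i$ for each $i$, where the case $i=1$ uses (B).

We claim that every point of $\mathcal A_i$ is dominated by the point $P_i$ of a fitting square. For $i=1$ this is (C). For $i=3$, take $l=0$ and use (A).

For $i=2$, it suffices to treat a maximal point $g$ of $\mathcal A_2$. By symmetry, assume $g_1\ge g_2$. Take $r=(g_1,0)$ and $l=(g_2,0)$. Then $P_2=g$, and $P_1\in\mathcal A_1$ by (B). Condition (C) at $(g_1,0)$ gives a number $l'$ with
$$(g_1,l')\in\mathcal A_2,\qquad(g_1-l',0)\in\mathcal A_3.$$
Maximality of $g$ forces $l'\le g_2$. Therefore $P_3=(g_1-g_2,0)\in\mathcal A_3$, which proves the claim.

If the regions are polygons, choose such a square for each vertex of each region. The resulting channel has $\mathcal C_i=\mathcal A_i$ for all $i$. In general, use finite $\epsilon$-nets in place of the vertices. Each $\mathcal C_i$ is then within Hausdorff distance $\epsilon$ of $\mathcal A_i$.

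Conversely, (A), (B) and (C) pass to Hausdorff limits by compactness. By Theorem 3.1, every limit of triples of capacity regions is consistent. ∎

For the converse part of Corollary 3.3, take $\mathcal A_2=[0,G_1]\times[0,G_2]$. Conditions (A) and (B) are clear. For $r\in\mathcal A_1$, put $l_1=\min\{r_1,G_2-r_2\}$ and $l_2=\min\{r_2,G_1-r_1\}$. Then $P_2\in\mathcal A_2$, and $P_3$ is dominated by the point in (1). Thus (C) holds and Theorem 3.2 applies.

The claim also shows that every two-receiver profile is attained with nine squares, one for each entry $c_i(S)$ with $S\neq\emptyset$. Hence $\mathcal P_2$ is the image of a polyhedral cone under a piecewise linear map, and is a finite union of polyhedra.

### 5.3 Proof of Theorem 3.5

Let $(x_1,x_2,x_3)$ satisfy (2) in place of $(\Sigma_1,\Sigma_2,\Sigma_3)$. Use two modes with one link each, with gains
$$(x_1,\;x_1-x_3,\;0,\dots,0)\qquad\text{and}\qquad(x_2/K,\dots,x_2/K).$$
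Lemma 5.1 gives $\Sigma_1=\max\{x_1,x_2/K\}=x_1$ and $\Sigma_2=\max\{2x_1-x_3,x_2\}=x_2$.

In Class III, Lemma 5.1(c) with $u=2$ gives $R_1\le x_3$. With $u=1$ it gives $R_t=0$ for $t\ge2$. Finally, (2) applied to the first mode alone gives $\Sigma_3\ge2x_1-(2x_1-x_3)=x_3$. ∎

### 5.4 Proof of Theorem 3.7

We use the following known results.

- **Körner–Marton bound** [2]. On a stateless BC with outputs $Y$ and $Y'$, every achievable sum rate is at most $\max_{p(u,x)}[I(U;Y')+I(X;Y|U)]$.
- **Matúš and Csirmaz** [24, Theorem 1]. If $h\in\overline\Gamma_n^*$, then so is its *tight part*, $S\mapsto h(S)-\sum_{s\in S}[h([n])-h([n]\setminus\{s\})]$.
- **Matúš** [25]. The cone $\overline\Gamma_n^*$ is not polyhedral for $n\ge4$.
- **Yashfe** [16, Theorem 1]. No algorithm decides, given $n$ and an integer vector, whether the vector lies in $\overline\Gamma_n^*$.

We also need a Shannon-entropy form of the leftover hash lemma.

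**Lemma 5.2.** *Let $q=2^\rho$. Let $X$ take values in $\mathbb F_q^{n+1}$, and let $E$ take at most $q^{n-1}$ values. Let $J$ be uniform on $\mathbb F_q^{n+1}\setminus\{0\}$ and independent of $(X,E)$. Then*
$$H(\langle J,X\rangle\,|\,J,E)\ge H(X)-n\rho-3.$$

*Proof.* Let $\Lambda$ be the event $p(X)\le q^{-n}$, and let $\pi$ be its probability. Outside $\Lambda$, the variable $X$ takes at most $q^n$ values. Hence $H(X)\le1+n\rho+\pi\rho$, and we may assume $\pi>0$.

Condition on $\Lambda$, so that $p(x,e|\Lambda)\le q^{-n}/\pi$. Two copies of $X$ that are independent given $E$ then coincide with probability at most $1/(q\pi)$. Distinct vectors have the same inner product with $J$ with probability at most $1/q$. Thus the collision probability of $\langle J,X\rangle$ given $(J,E)$ has mean at most $2/(q\pi)$.

Entropy is at least the negative logarithm of the collision probability. By Jensen's inequality,
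$$H(\langle J,X\rangle\,|\,J,E)\ge\pi\big(\rho-\log(2/\pi)\big)\ge\pi\rho-2.$$
Combining the two bounds proves the lemma. ∎

*If (3) holds, then $g$ is almost entropic.* By Theorem 3.6, the function $S\mapsto g(S)+n|S|$ is almost entropic. It has the same tight part as $g$. Since $g$ is nondecreasing, $g$ is the sum of that tight part and a nonnegative modular function. Both lie in the convex cone $\overline\Gamma_n^*$.

*If $g$ is almost entropic, then (3) holds for some $c$.* We first choose random variables $Z_1,\dots,Z_n\in\mathbb F_q$, for a sequence of $q=2^\rho\to\infty$, with
$$H(Z_S)/\rho\to g(S)\qquad\text{for all }S. \tag{10}$$
To do so, approximate $g$ by the entropy function of variables $\xi_s$ with $H(\xi_s)<1$. Take $\rho$ independent copies of the tuple, and let $Z_s$ be an almost lossless $\rho$-bit encoding of the copies of $\xi_s$. Fano's inequality gives $H(Z_S)=\rho H(\xi_S)+o(\rho)$, and a diagonal argument gives (10).

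Define a stateless channel with input $X=(X_1,\dots,X_n)$, where $X_s\in\mathbb F_q^{n+1}$, and outputs
$$Y_s=X_s\quad(s\le n),\qquad Y_K=(J,\,A+Z),\qquad A_s=\langle J_s,X_s\rangle.$$
Here $J_1,\dots,J_n$ are independent uniform nonzero vectors. The tuples $J$ and $Z$ are independent of each other and of the input, and are drawn afresh at each use. Clearly
$$c_1([n])=c_2([n])=n(n+1)\rho. \tag{11}$$

Fix $S\subseteq[n]$. For a Class III code, confidentiality and Fano's inequality give
$$NR(S)\le H(M_S|\mathbf Y_K)+o(N)\le H(\mathbf X_S|\mathbf Y_K)+o(N).$$
At each use, $Y_K$ and $Z_S$ confine every $X_s$, $s\in S$, to a set of $q^n$ values. Hence
$$\overline h_c(S)=c_3(S)\le H(Z_S)+n|S|\rho. \tag{12}$$

Next put $T=[n]\setminus S$, and merge the receivers in $T$ into one. Apply the Körner–Marton bound with $Y=X_T$ and $Y'=Y_K$. Since $I(U;Y_K)\le n\rho-H(A+Z|J,U)$, we obtain
$$c_1([K]\setminus S)\le\max_{p(x)}\big[H(X_T)+n\rho-H(A+Z|J)\big].$$
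Split $A+Z$ into its coordinates in $S$ and in $T$. The chain rule and further conditioning give
$$\begin{aligned}
H(A+Z|J)&\ge H(Z_S)+H(A_T|J,A_S)\\
&\ge H(Z_S)+\sum_{t\in T}H(A_t|J,A_{[n]\setminus\{t\}})\\
&\ge H(Z_S)+\sum_{t\in T}\big(H(X_t)-n\rho-3\big).
\end{aligned}$$
The last step is Lemma 5.2 with $E=A_{[n]\setminus\{t\}}$, applied for each value of $(J_s)_{s\ne t}$. It follows that
$$c_1([K]\setminus S)\le n\rho-H(Z_S)+|T|(n\rho+3).$$
Together with (11), this gives
$$\underline h_c(S)\ge H(Z_S)+n|S|\rho-3n. \tag{13}$$

By Theorem 3.6, $\underline h_c\le\overline h_c$. The vectors $c/\rho$ are bounded, since no rate exceeds $\log|\mathcal X|=n(n+1)\rho$. By (10), (12) and (13), any limit point of these vectors satisfies (3).

*Consequences.* Suppose that $\mathcal P_K$ is a finite union of polyhedra. By the equivalence just proved, so is
$$\{g\in\overline\Gamma_n^*:\ g(\{s\})\le1\text{ for all }s\}.$$
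This set is compact and convex, so it is a polytope. The cone it generates is $\overline\Gamma_n^*$, which is then polyhedral. For $K\ge5$, this contradicts Matúš's theorem.

Finally, an integer vector that is not a polymatroid is not almost entropic. Any other can be scaled so that $g(\{s\})\le1$, and then (3) is a finite system of rational linear equations in $c$. An algorithm for such systems would contradict Yashfe's theorem. ∎

## 6 Conclusions

We asked how the three capacity regions of a state-dependent BC are related. For two receivers, conditions (A), (B) and (C) give the exact answer for polygons and the answer up to closure in general. For any number of receivers, confidentiality costs no more sum capacity than message side-information gains. For five or more receivers, the relations among subset sum capacities have no finite linear description. We do not know whether $\mathcal P_3$ and $\mathcal P_4$ are finite unions of polyhedra.

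## Appendix A: Equivocation analysis

Here we prove Proposition 4.2(c). Let $S_+=\{s:\sigma_s>0\}$, which we may assume is nonempty. Fix $\eta>0$ with $3\eta<\min_{s\in S_+}\sigma_s$. Note that $\sigma_s\le h_t(\{s\})\le r_s$ for $t\ne s$. By (4), we can fix one Class I code, of length $N$, such that for all $s$, $t$ and $S$,
$$b_s\ge N(r_s-\eta),\qquad H(M_s|\mathbf Y_s)\le N\eta,\qquad H(M_S|\mathbf Y_t)\ge N(h_t(S)-\eta).$$

**Encoding.** Use this code in $k$ independent blocks, where $k\to\infty$. Let $V_s\in\mathbb F_2^{kb_s}$ collect the $k$ messages of user $s$, and let $\widetilde Y_t$ collect the outputs of receiver $t$.

Put $m_s=\lfloor kN(\sigma_s-3\eta)\rfloor\le kb_s$ for $s\in S_+$, and $m_s=0$ otherwise. Choose independent uniformly random surjective linear maps $\Phi_s:\mathbb F_2^{kb_s}\to\mathbb F_2^{m_s}$. Two distinct vectors have the same image under $\Phi_s$ with probability at most $2^{-m_s}$.

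The new message of user $s$ is $M'_s=\Phi_sV_s$. Given $M'_s$, the encoder draws $V_s$ uniformly from its preimage. For every choice of the maps, the $V_s$ are then independent and uniform.

**Leakage.** Fix $t$ and put $T=S_+\setminus\{t\}$. Call a value $(v,y)$ of $(V_T,\widetilde Y_t)$ *good* if
$$p(v_S|y)\le2^{-m(S)-\eta kN}\qquad\text{for every nonempty }S\subseteq T.$$
The variable $-\log p(V_S|\widetilde Y_t)$ is a sum of $k$ i.i.d. terms, each with mean at least $N(\sigma(S)-\eta)$. Also, $m(S)+\eta kN\le kN(\sigma(S)-2\eta)$. By the law of large numbers, the probability $\delta_k$ of a value that is not good tends to zero.

Fix $y$. Let $p'(v)$ equal $p(v|y)$ for good values and zero otherwise, and let $a=\sum_vp'(v)$. Let $Q$ be the image of $p'$ under $(\Phi_s)_{s\in T}$. Grouping pairs $(v,v')$ by the set $S$ of components on which they agree, we get
$$\mathbb E\sum_zQ(z)^2\le\sum_{S\subseteq T}2^{-m(T\setminus S)}\sum_{v,v':\,v_S=v'_S}p'(v)p'(v')\le2^{-m(T)}\big(a^2+2^{K-\eta kN}\big).$$
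The Cauchy–Schwarz inequality now gives
$$\mathbb E\sum_z\big|Q(z)-a2^{-m(T)}\big|\le2^{(K-\eta kN)/2}.$$

After averaging over $y$, the expected $\ell_1$ distance between the law of $(M'_T,\widetilde Y_t)$ and the product of its marginals is at most $2\delta_k+2^{(K-\eta kN)/2}$. Summing over $t$, we can fix maps for which all $K$ distances tend to zero. A distance $\delta$ implies $I(M'_T;\widetilde Y_t)\le\delta\,m(T)+1$, by continuity of entropy. Hence
$$I(M'_{-t};\widetilde Y_t)=o(k)\qquad\text{for every }t.$$

**Decoding.** By the Slepian–Wolf theorem [26], receiver $s\in S_+$ can recover $V_s$, and hence $M'_s$, from $\widetilde Y_s$ and a function of $V_s$ with $\lceil2\eta kN\rceil$ bits. The error probability vanishes as $k\to\infty$.

After the $k$ blocks, send these bits to each such receiver in turn, using a single-user code of rate $r_s/2>0$ with vanishing maximal error. This takes $O(\eta kN)$ channel uses. Since the output alphabets are finite, it adds $O(\eta kN)$ bits of leakage. The implied constants depend only on the channel and on $r$.

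Thus, padding if necessary, at all large lengths there are codes with rates $\sigma_s-O(\eta)$, vanishing error and leakage rate $O(\eta)$. Letting $\eta$ tend to zero slowly with the length shows that $\sigma\in\mathcal C_3$. ∎

## References

[1] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[2] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[3] M. Huang, Y. Liu and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[4] "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853, 2026.

[5] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[6] Y. Steinberg and S. Shamai, "Achievable rates for the broadcast channel with states known at the transmitter," *Proc. IEEE ISIT*, 2005.

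[7] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] G. Kramer and S. Shamai, "Capacity for classes of broadcast channels with receiver side information," *Proc. IEEE ITW*, 2007.

[9] T. J. Oechtering and M. Skoglund, "Bidirectional broadcast channel with random states noncausally known at the encoder," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[11] R. Liu, I. Marić, P. Spasojević and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] Z. Goldfeld, G. Kramer and H. H. Permuter, "Broadcast channels with privacy leakage constraints," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[13] R. Liu, T. Liu, H. V. Poor and S. Shamai, "Multiple-input multiple-output Gaussian broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

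[14] K. G. Nagananda, C. R. Murthy and S. Kishore, "Capacity bounds for state-dependent broadcast channels," arXiv:1110.0124, 2011.

[15] Z. Zhang and R. W. Yeung, "A non-Shannon-type conditional inequality of information quantities," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[16] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[17] A. Khisti, U. Erez, A. Lapidoth and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[18] L. Grokop and D. N. C. Tse, "Fundamental constraints on multicast capacity regions," arXiv preprint, 2008.

[19] C. Tian, "Latent capacity region: A case study on symmetric broadcast with common messages," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] T. Chan and A. Grant, "Dualities between entropy functions and network codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[21] C. H. Bennett, G. Brassard, C. Crépeau and U. M. Maurer, "Generalized privacy amplification," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

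[22] J. Wullschleger, "Oblivious-transfer amplification," *Proc. EUROCRYPT*, 2007.

[23] A. F. Dana and B. Hassibi, "The capacity region of multiple input erasure broadcast channels," *Proc. IEEE ISIT*, 2005.

[24] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, vol. 62, 2016; arXiv:1310.5957.

[25] F. Matúš, "Infinitely many information inequalities," *Proc. IEEE ISIT*, 2007.

[26] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
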